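\documentclass{article}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\textbf{Proof:}}{\hfill$\blacksquare$\medskip}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title{\LARGE \bf Robust Reference Governors with Worst-Case Order-Optimal Margins for Linear Systems under Drifting Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robust reference governors usually accept a command only if it can be held forever. When the disturbance is slow but ranges over a large set $W$, there may be no such command. We remove this requirement for linear systems with compact convex constraints, a compact convex set $W$, noise-free outputs and a stable disturbance observer. Suppose that the disturbance changes by at most $\rho$ per step, and that each of its values has some closed-loop equilibrium with constraint margin $2\sigma$. After an admissible start, the proposed governor is safe if $\sigma$ exceeds a constant multiple of a geometric quantity $\omega_W(\rho)$. It reaches in finite time any constant reference whose margin under the \emph{actual} disturbance exceeds a constant multiple of $\sqrt{\rho\ln(1+\rho/\sigma^2)}$. For every $W$, and for small rates and margins, both thresholds are optimal up to constants among all causal controllers, in the worst case over plants and constraints. The quantity $\omega_W(\rho)$ is of order $\rho$ exactly when $W$ is a polytope. It is of order $\rho^{2/3}$ for ellipsoids of dimension at least two, and it is always $O(\sqrt\rho)$.
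\end{abstract}

\section{Introduction}

A Reference Governor (RG) \cite{survey} protects a stabilized system from constraint violation by filtering its reference. The usual safety certificate is that the current command can be held indefinitely under every admissible disturbance \cite{gk99}. This certificate also underlies governors with set-membership estimation \cite{angeli} and the recent data-driven output-feedback design of \cite{nguyen}.

The work closest to this paper is that of Castroviejo-Fernandez, Li, Cotorruelo, Garone and Kolmanovsky \cite{source}. They estimate a slowly varying disturbance, cancel it in the control law, and tighten the constraints by time-dependent bounds on the estimation error. Their main results \cite[Propositions 4 and 5]{source} are constraint satisfaction and finite-time convergence to strictly admissible constant references. Cancellation uses control authority, however, and a command that is held forever may meet every disturbance value. The input set $U$ is therefore replaced by $U\ominus(-W)$, where $W$ is the disturbance set. This loss does not decrease with the disturbance rate, and for large $W$ no command remains.

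Certificates based on non-constant commands are well established. Virtual command sequences appear in \cite{bemporad}, and contractive sets are used in \cite{kalabic} for slowly varying references and time-dependent constraints. If the state and the disturbance are measured, the largest robust controlled invariant set \cite{bertsekas} decides in principle whether a given problem has a safe solution. To our knowledge, these works do not determine the optimal dependence of the constraint margins on the disturbance rate and on the shape of $W$.

We determine this dependence, in the worst case, within the setting of \cite{source}. The governor proposed here accepts a command if there is enough time to retreat from it to a fallback command, which follows the disturbance estimate. Let $\rho$ bound the change of the disturbance in one step, and suppose that every $w\in W$ has a closed-loop equilibrium with margin $2\sigma$. Theorem~\ref{thm:main} assumes
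\[
\sigma\ge\gamma_*\,\omega_W(\rho),\qquad
\varepsilon\ge\gamma_*\sqrt{\rho\ln(1+\rho/\sigma^2)} .
\]
Here $\varepsilon$ is a design parameter, $\gamma_*$ depends on the system matrices and on a bound for the constraint and command sets, and $\omega_W$ measures how well small subsets of $W$ fit into half-size copies of $W$. From an admissible start, the governor then enforces the constraints. It reaches in finite time every constant reference that keeps a margin of $2\varepsilon$ under the disturbance that actually occurs. For fixed $\sigma$, the tightening by $W$ is thus replaced by a tightening of order $\rho$. The initial conditions and references covered by \cite{source} are retained (Proposition~\ref{prop:contain}).

Theorems~\ref{thm:lowsafe} and~\ref{thm:lowtrack} show that, for small rates and margins, neither condition can be weakened by more than a constant factor. They hold for every $W$ and for controllers that measure both the state and the disturbance. They use one fixed plant in each dimension and unfavorable constraint sets, so a particular application may need less margin. We do not optimize constants, and we do not claim faster transients than \cite{source}.

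Several ingredients are borrowed. The observer and the control law are those of \cite{source}. Joint propagation of estimation and tracking errors is used in \cite{kogel}, governing a simulated nominal state in \cite{ffcg}, and Lyapunov level sets as safety tests in \cite{gk02}. The existence of a good fallback rests on the finiteness principle of Fefferman and Shvartsman \cite{fs}.

Sections~\ref{sec:system} and~\ref{sec:observer} describe the system and its prediction model. Sections~\ref{sec:fallback}--\ref{sec:rg} construct the fallback, the safe set and the governor. The lower bounds are proved in Section~\ref{sec:lower}. Unmatched disturbances, an example and conclusions follow.

\textbf{Notations:}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathcal B$ is the closed unit ball of the appropriate dimension. Distances and diameters are Euclidean. Stacked vectors are written $(a,b)$. The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference. The support function of a compact set $Z$ is $h_Z(\ell)=\max_{z\in Z}\ell^\top z$.

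\section{System with a Drifting Disturbance and a Nominal Controller}\label{sec:system}

The plant and its constraints are
\begin{gather}
x_{n+1}=Ax_n+B(u_n+Mw_n),\qquad y_n=Cx_n,\label{eq:plant}\\
z_n=(x_n,u_n)\in Y=X\times U\quad\text{for all }n\ge0.\label{eq:con}
\end{gather}
The case $M=I$ is the matched system of \cite{source}. A disturbance sequence is \emph{admissible} if
\[
w_n\in W\subset\mathbb R^d,\qquad \tilde w_n=w_{n+1}-w_n\in\tilde W\subseteq\rho\mathcal B .
\]
The sets $X,U,W,\tilde W$ are compact and contain the origin in their interiors. The first three are convex. Given estimates $\hat x_n,\hat w_n$ and a command $v_n\in\mathbb R^{n_v}$, the input is
\begin{equation}\label{eq:law}
u_n=K\hat x_n+\Gamma v_n-M\hat w_n .
\end{equation}
We assume that $A_{\tt cl}=A+BK$ is Schur. We also take $\Gamma$ to have full column rank, since commands in its kernel have no effect.

For constant $v$ and $w$ and exact estimates, the equilibrium value of $z$ is $Hv+Gw$, where
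\[
B_{\tt cl}=B\Gamma,\quad S=(I-A_{\tt cl})^{-1}B_{\tt cl},\quad
H=\begin{bmatrix}S\\KS+\Gamma\end{bmatrix},\quad G=\begin{bmatrix}0\\-M\end{bmatrix}.
\]
Define the margin of this equilibrium and the \emph{static margin} of the problem by
\[
m(v,w)=\min_{\|\ell\|=1}\{h_Y(\ell)-\ell^\top(Hv+Gw)\},\qquad
\sigma^*=\min_{w\in W}\max_v m(v,w).
\]
For $t\ge0$, the inequality $m(v,w)\ge t$ says that $Y$ contains the ball of radius $t$ about the equilibrium.

Since $H$ is injective, there is $R\ge1$ such that $Y\subseteq R\mathcal B$ and such that $\|v\|\le R$ whenever $m(v,w)\ge0$ for some $w\in W$. We fix such an $R$ and note that $m\le R$. References are taken in $V=R\mathcal B\subset\mathbb R^{n_v}$. Any other reference is inadmissible for every $w$ and can be projected onto $V$.

\begin{remark}\label{rem:nec}
If $\Gamma$ is invertible, no controller can handle all admissible disturbances unless $\sigma^*\ge0$. Indeed, let (\ref{eq:con}) hold under a constant disturbance $w$. The time averages of $z_n$ have a limit point $(x,u)\in Y$ with $x=Ax+B(u+Mw)$. This point equals $Hv+Gw$ for $v=\Gamma^{-1}(u+Mw-Kx)$.
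\end{remark}

\section{Observer and Prediction Model}\label{sec:observer}

As in \cite{source}, the estimate $\hat x^{\tt ext}_n=(\hat x_n,\hat w_n)$ obeys
\begin{gather*}
\hat x^{\tt ext}_{n+1}=A_{\tt ext}\hat x^{\tt ext}_n+(Bu_n,0)+L(y_n-C\hat x_n),\\
A_{\tt ext}=\begin{bmatrix}A&BM\\0&I\end{bmatrix},\qquad
C_{\tt ext}=\begin{bmatrix}C&0\end{bmatrix},\qquad
L=\begin{bmatrix}L_x\\L_w\end{bmatrix}.
\end{gather*}
The error $e_n=(x_n-\hat x_n,w_n-\hat w_n)$ starts in a known compact set $E_0$ and satisfies
\begin{equation}\label{eq:err}
e_{n+1}=\bar Ae_n+\bar B\tilde w_n,\qquad \bar A=A_{\tt ext}-LC_{\tt ext},\qquad \bar B=\begin{bmatrix}0\\I\end{bmatrix}.
\end{equation}
The matrix $\bar A$ is assumed to be Schur. Substituting (\ref{eq:law}) gives
\begin{equation}\label{eq:pred}
\begin{aligned}
\hat x_{n+1}&=A_{\tt cl}\hat x_n+B_{\tt cl}v_n+B_we_n,\\
z_n&=C_{\tt cl}\hat x_n+D_{\tt cl}v_n+Gw_n+D_we_n,
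\end{aligned}
\end{equation}
with
\[
B_w=L_xC_{\tt ext},\quad C_{\tt cl}=\begin{bmatrix}I\\K\end{bmatrix},\quad
D_{\tt cl}=\begin{bmatrix}0\\\Gamma\end{bmatrix},\quad D_w=\begin{bmatrix}I&0\\0&M\end{bmatrix}.
\]

The governor simulates the nominal state $\xi_{n+1}=A_{\tt cl}\xi_n+B_{\tt cl}v_n$, $\xi_0=\hat x_0$. The vector $\chi_n=(\hat x_n-\xi_n,e_n)$ does not depend on the commands, because $\chi_0=(0,e_0)$ and
\begin{equation}\label{eq:chi}
\chi_{n+1}=A_\chi\chi_n+B_\chi\tilde w_n,\qquad
A_\chi=\begin{bmatrix}A_{\tt cl}&B_w\\0&\bar A\end{bmatrix},\quad
B_\chi=\begin{bmatrix}0\\\bar B\end{bmatrix}.
\end{equation}
With $C_\chi=[\,C_{\tt cl}\ \ D_w\,]$, we have
\[
z_n=Hv_n+Gw_n+C_{\tt cl}(\xi_n-Sv_n)+C_\chi\chi_n .
\]
Since $0\in\tilde W$, the forced response $C_\chi(\chi_n-A_\chi^n\chi_0)$ belongs to the compact set
\[
\mathcal D=\Big\{\sum_{i\ge0}C_\chi A_\chi^iB_\chi\tilde w^i:\ \tilde w^i\in\tilde W\Big\}\subseteq\gamma_D\rho\mathcal B,
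\qquad \gamma_D=\sum_{i\ge0}\|C_\chi A_\chi^iB_\chi\|.
\]
We account for it through the tightened margin
\[
\bar m(v,w)=\min_{\|\ell\|=1}\{h_Y(\ell)-h_{\mathcal D}(\ell)-\ell^\top(Hv+Gw)\}.
\]
Both $m$ and $\bar m$ are jointly concave, $\|H\|$-Lipschitz in $v$ and $\|G\|$-Lipschitz in $w$. Moreover, $m-\gamma_D\rho\le\bar m\le m$, and
\begin{equation}\label{eq:test}
\bar m(v_n,w_n)\ge\|C_{\tt cl}(\xi_n-Sv_n)\|+\|C_\chi A_\chi^n\chi_0\|\quad\Longrightarrow\quad z_n\in Y.
\end{equation}
The commands with margin $\eta>0$ for all disturbance values form the compact convex set
\[
V_\eta=\{v:\ \bar m(v,w)\ge\eta\text{ for all }w\in W\}\subseteq V,
\]
which is allowed to be empty.

Finally, let $\bar w_n$ be the Euclidean projection of $\hat w_n$ onto $W$, and set
\[
\gamma_e=\sum_{i\ge0}\|\bar A^i\bar B\|,\qquad\bar\rho=(3+2\gamma_e)\rho .
\]
If $\|\bar A^ne_0\|\le\rho$ for all $n\ge n_0$, then $\|\bar w_n-w_n\|\le\|e_n\|\le(1+\gamma_e)\rho$ for these $n$. Hence
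\begin{equation}\label{eq:est}
\|\bar w_n-w_n\|\le\bar\rho,\qquad\|\bar w_{n+1}-\bar w_n\|\le\bar\rho\qquad(n\ge n_0).
\end{equation}

\section{Fallback Commands}\label{sec:fallback}

A \emph{$(\sigma,\lambda)$-fallback} is a $\lambda$-Lipschitz map $\pi:W\to V$ such that $\bar m(\pi(w),w)\ge\sigma>0$ for all $w\in W$. Following it causes transients of order $\lambda\rho$, which its margin must absorb. This section bounds the margin that has to be given up in order to obtain a prescribed Lipschitz constant.

\subsection{A modulus of the disturbance set}

For $c\in W$, the set $W_c=\{(c+w)/2:w\in W\}$ is a half-size copy of $W$ contained in $W$. Define
\begin{gather*}
\psi(\delta)=\sup_{\emptyset\ne D\subseteq W,\ \diam D\le\delta}\ \ \min_{c\in W}\ \sup_{w\in D}\dist(w,W_c),\\
\omega_W(\rho)=\inf_{0<\delta\le1}\Big\{\psi(\delta)+\frac\rho\delta\Big\}.
\end{gather*}
The function $\psi$ is nondecreasing, and $\dist(w,W_c)=\frac12\dist(2w-c,W)$.

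\begin{proposition}\label{prop:geom}
The modulus $\omega_W$ has the following properties.
\begin{enumerate}
\item[(a)] $\omega_W(\rho)\ge\rho$, and $\omega_W(\rho)\le\sqrt{2\rho}$ for $\rho\le1/2$.
\item[(b)] If $W$ is a polytope, then $\omega_W(\rho)/\rho$ is bounded. Otherwise it tends to infinity as $\rho\to0$.
\item[(c)] Let $d\ge2$ and $1<p\le2$. If $W$ is the image of the unit ball of the $p$-norm under an invertible affine map, then $\omega_W(\rho)$ is of exact order $\rho^{p/(p+1)}$ as $\rho\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The lower bound follows from $\delta\le1$. Choosing $c\in D$ gives $\psi(\delta)\le\delta/2$, and $\delta=\sqrt{2\rho}$ gives the upper bound.

(b) Let $W$ be a polytope and $c\in W$. For $w\in W$, the point $2w-c$ satisfies the defining inequalities that are active at $c$. It satisfies the others if $w$ is close to $c$. Thus $W_c$ is a neighborhood of $c$ relative to $W$. By the Lebesgue number lemma, $\psi(\delta_0)=0$ for some $\delta_0\in(0,1]$, and $\omega_W(\rho)\le\rho/\delta_0$.

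Conversely, suppose that $\omega_W(\rho)<\gamma\rho$ for a fixed $\gamma$ and arbitrarily small $\rho$. Any $\delta$ with $\psi(\delta)+\rho/\delta<\gamma\rho$ exceeds $1/\gamma$, so $\psi(1/\gamma)<\gamma\rho$. Hence $\psi(1/\gamma)=0$. An extreme point of $W$ lies in $W_c$ only if it equals $c$. Distinct extreme points are therefore more than $1/\gamma$ apart, and there are finitely many of them.

(c) Invertible affine maps preserve half-size copies and change distances by bounded factors. It is thus enough to show that $\psi(\delta)$ is of exact order $\delta^p$ on $(0,1]$ when $W$ is the unit ball.

For the upper bound, take $D$ closed and let $c\in D$ have the largest $p$-norm. Apply Clarkson's inequality $|s+t|^p+|s-t|^p\le2|s|^p+2|t|^p$ in each coordinate. For $w\in D$, this gives
\[
\|2w-c\|_p^p\le2\|w\|_p^p+2\|w-c\|_p^p-\|c\|_p^p\le1+2d\delta^p .
\]
Scaling $2w-c$ back into $W$ and using $\|\cdot\|\le\|\cdot\|_p$ yields $\psi(\delta)\le d\delta^p$.

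For the lower bound, let $t=\delta/2$ and $s=(1-t^p)^{1/p}\ge1/2$. Let $D$ consist of the two points $w^\pm=(s,\pm t,0,\dots,0)$. Given $c\in W$, we may assume by symmetry that its second entry is nonpositive. By convexity, $(2s-1)^p\ge2s^p-1$, so
\[
\|2w^+-c\|_p^p\ge(2s-1)^p+(2t)^p\ge1+(2^p-2)t^p .
\]
Thus $\dist(2w^+-c,W)$ is at least a positive constant times $\delta^p$.
\end{proof}

Part (b) is in the spirit of the characterization of polyhedra by the Lipschitz behavior of their sections \cite{walkup}.

\subsection{Lipschitz selection}

We use the following result of Fefferman and Shvartsman \cite[Theorem 1.1]{fs}.

\begin{quote}
Let $F$ assign a nonempty compact convex subset of $\mathbb R^{n_v}$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^{n_v}$ points has a $\lambda$-Lipschitz selection. Then $F$ has a $\gamma_{\tt FS}\lambda$-Lipschitz selection, where $\gamma_{\tt FS}$ depends only on $n_v$.
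\end{quote}

\begin{proposition}\label{prop:select}
Suppose that $\sigma^*\ge0$. For every $\delta>0$, there is a map $\pi:W\to V$ with Lipschitz constant at most $2^{n_v+1}\gamma_{\tt FS}R/\delta$ such that
\[
m(\pi(w),w)\ge\sigma^*-2\|G\|\psi(\delta)\quad\text{for all }w\in W.
\]
\end{proposition}

\begin{proof}
Let $F(w)=\{v\in V:m(v,w)\ge\sigma^*-2\|G\|\psi(\delta)\}$. This set is compact and convex, and it contains a maximizer $\bar v(w)$ of $m(\cdot,w)$. Fix $P\subseteq W$ with at most $N_0=2^{n_v}$ points. It suffices to find a $(2RN_0/\delta)$-Lipschitz selection of $F$ on $P$.

For $k\ge0$, join two points of $P$ when their distance is at most $2^{-k}\delta/N_0$. Call the connected components $k$-clusters. Each $k$-cluster has diameter at most $2^{-k}\delta$ and is a union of $(k+1)$-clusters.

We construct maps $\phi_k,c_k:P\to W$ such that, on each $k$-cluster, $\phi_k$ is $2^k$-Lipschitz and $c_k$ is constant. Start with $\phi_0(w)=w$. Given $\phi_k$, the image of a $k$-cluster has diameter at most $\delta$. We can therefore choose the value of $c_k$ on that cluster so that the image lies within distance $\psi(\delta)$ of $W_{c_k}$. Let $\phi_{k+1}(w)$ be the projection of $2\phi_k(w)-c_k(w)$ onto $W$. Projection is nonexpansive, so $\phi_{k+1}$ is $2^{k+1}$-Lipschitz on each $k$-cluster, and hence on each $(k+1)$-cluster. By construction,
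\[
\|\phi_k(w)-\tfrac12c_k(w)-\tfrac12\phi_{k+1}(w)\|\le\psi(\delta).
\]
Multiplying by $2^{-k}$ and summing gives
\[
\Big\|w-\sum_{k\ge0}2^{-k-1}c_k(w)\Big\|\le2\psi(\delta).
\]
By concavity and Lipschitz continuity of $m$, it follows that
\[
f(w)=\sum_{k\ge0}2^{-k-1}\bar v(c_k(w))\in F(w).
\]

For distinct $w,w'\in P$, let $k$ be the first index for which they belong to different $k$-clusters. Then $\|w-w'\|>2^{-k}\delta/N_0$, and $c_i(w)=c_i(w')$ for $i<k$. Therefore
\[
\|f(w)-f(w')\|\le2R\,2^{-k}\le(2RN_0/\delta)\|w-w'\|,
\]
as required.
\end{proof}

\begin{remark}
A fallback can be found offline. On a finite $\rho$-net of $W$, minimizing the Lipschitz constant $\lambda$ subject to the margin bound is a finite-dimensional convex program. A Kirszbraun extension followed by projection onto $V$ keeps $\lambda$ and loses at most $(\|H\|\lambda+\|G\|)\rho$ of margin. If $W$ is a polytope, one can simply interpolate $\bar v$ linearly on a triangulation.
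\end{remark}

\section{Safe Sets}\label{sec:safe}

Fix a $(\sigma,\lambda)$-fallback $\pi$ and design parameters $\varepsilon,\eta\in(0,R]$. Since $A_{\tt cl}$ is Schur, there are an ellipsoidal norm $\|\cdot\|_*$ and numbers $\alpha\in(0,1)$, $\gamma_S\ge0$ such that
\[
\|A_{\tt cl}x\|_*\le(1-\alpha)\|x\|_*,\qquad\|C_{\tt cl}x\|\le\|x\|_*,\qquad\|Sv\|_*\le\gamma_S\|v\| .
\]
Let
\[
\beta=\frac{\alpha}{(36\gamma_S+3)R},\qquad s_{\min}=\min\{\varepsilon,\sigma,\eta\},\qquad T=\Big\lceil\frac1{\beta s_{\min}}\Big\rceil .
\]
Note that $\beta R\le1/3$. Propositions~\ref{prop:schedule}--\ref{prop:conv} assume the two explicit conditions
\begin{gather}
\lambda\bar\rho\le\sigma\min\Big\{\beta R,\frac1{4\|H\|}\Big\},\label{eq:C1}\\
16\|G\|\bar\rho\le\beta\,\Phi(\varepsilon),\qquad\text{where }\Phi(\varepsilon)=\frac{\varepsilon^2}{\ln(1+\varepsilon/\sigma)}.\label{eq:C2}
\end{gather}

A retreat moves the command from a point with margin $\varepsilon$ to the fallback, at a speed proportional to the interpolated margin. Its weights are
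\[
\mu_0=1,\qquad s_j=\mu_j\varepsilon+(1-\mu_j)\sigma,\qquad\mu_{j+1}=\max\{0,\mu_j-\beta s_j\}.
\]
Let $N$ be the first index with $\mu_N=0$. Then $N\le T$. The next result shows that the drift during a retreat uses at most a quarter of the margin.

\begin{proposition}\label{prop:schedule}
For $0\le j\le N$, we have $(j+1)\mu_j\|G\|\bar\rho\le s_j/4$.
\end{proposition}

\begin{proof}
The case $j=N$ is trivial. By (\ref{eq:C2}), it suffices to show that $(j+1)\mu_j\beta\Phi(\varepsilon)\le4s_j$ for $j<N$.

Suppose that $\varepsilon\le\sigma$. Every $s_i$ is at least $\varepsilon$, so $s_j\ge(1-\mu_j)\sigma\ge j\beta\varepsilon\sigma$. Also $s_j\ge\varepsilon\ge\beta\varepsilon\sigma$. Adding these bounds gives $(j+1)\beta\varepsilon\sigma\le2s_j$. Since $\ln(1+t)\ge t/2$ on $[0,1]$, we have $\Phi(\varepsilon)\le2\varepsilon\sigma$, and the claim follows.

Suppose that $\varepsilon>\sigma$, and let $t_i=\mu_i\varepsilon+\sigma$. Then $s_i\ge\max\{\mu_i\varepsilon,\sigma\}\ge t_i/2$, so $t_{i+1}\le(1-\beta\varepsilon/2)t_i$ for $i<j$. As $t_0=\varepsilon+\sigma$ and $t_j\ge\sigma$, we obtain $j\beta\varepsilon\le2\ln(1+\varepsilon/\sigma)$. In addition, $\beta\varepsilon\le1/3\le2\ln(1+\varepsilon/\sigma)$. Thus $(j+1)\beta\Phi(\varepsilon)\le4\varepsilon$, and $\mu_j\varepsilon\le s_j$ completes the proof.
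\end{proof}

The governor stores an index $j\in\{0,\dots,N\}$ and a vector $q=(\theta,a,b)$ in
\[
Q=\begin{cases}[0,1]\times V\times V_\eta,&V_\eta\ne\emptyset,\\ \{0\}\times V\times\{0\},&V_\eta=\emptyset.\end{cases}
\]
The set $Q$ is convex and compact. Its diameter in the norm
\[
|q|=\max\{|\theta|,\ \|a\|/(2R),\ \|b\|/(2R)\}
\]
is at most one. The command and its nominal margin are
\begin{align*}
\mathsf v(q,j,\bar w)&=\theta b+(1-\theta)\big[\mu_ja+(1-\mu_j)\pi(\bar w)\big],\\
\mathsf s(q,j)&=\theta\eta+(1-\theta)s_j\ \ge s_{\min}.
\end{align*}
Here $a$ is a command that may have to be abandoned, $j$ records the progress of the retreat from it, and $b$ is a command that needs no retreat.

The safe set $O$ consists of the tuples $(q,j,\xi,\bar w)$ with $q\in Q$, $0\le j\le N$ and $\bar w\in W$ for which
\begin{gather}
\|\xi-S\mathsf v(q,j,\bar w)\|_*\le\mathsf s(q,j)/4,\label{eq:S1}\\
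j=N\quad\text{or}\quad\bar m(a,\bar w)\ge\varepsilon-j\|G\|\bar\rho .\label{eq:S2}
\end{gather}

\begin{proposition}\label{prop:margin}
If $(q,j,\xi,\bar w)\in O$, $w\in W$ and $\|w-\bar w\|\le\bar\rho$, then
\[
\bar m(\mathsf v(q,j,\bar w),w)\ge\mathsf s(q,j)/2 .
\]
\end{proposition}

\begin{proof}
By (\ref{eq:C1}), $\bar m(\pi(\bar w),w)\ge\sigma-\|H\|\lambda\bar\rho\ge3\sigma/4$. By (\ref{eq:S2}) and Proposition~\ref{prop:schedule},
\[
\mu_j\bar m(a,w)\ge\mu_j\varepsilon-(j+1)\mu_j\|G\|\bar\rho\ge\mu_j\varepsilon-s_j/4 .
\]
Concavity gives $\bar m(\mu_ja+(1-\mu_j)\pi(\bar w),w)\ge s_j/2$. Since $\theta\,\bar m(b,w)\ge\theta\eta$, a second use of concavity proves the claim.
\end{proof}

The next proposition shows that a retreat step is always possible, and that (\ref{eq:S1}) leaves room for other moves.

\begin{proposition}\label{prop:inv}
Let $(q,j,\xi,\bar w)\in O$ and $\xi'=A_{\tt cl}\xi+B_{\tt cl}\mathsf v(q,j,\bar w)$. Let $\bar w'\in W$ satisfy $\|\bar w'-\bar w\|\le\bar\rho$. Then $(q',j',\xi',\bar w')$ satisfies (\ref{eq:S1}) for all $q'\in Q$ and $j'\in\{0,\dots,N\}$ with
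\[
|q'-q|\le\beta\,\mathsf s(q,j),\qquad|j'-j|\le1 .
\]
Moreover, $(q,\min\{j+1,N\},\xi',\bar w')\in O$.
\end{proposition}

\begin{proof}
Write $v,s$ for the old values of $\mathsf v,\mathsf s$, and $v',s'$ for the new ones. For $j\ge1$, we have $s_{j-1}\le s_j+\beta Rs_{j-1}$, so $s_{j-1}\le2s_j$. Hence $|\mu_{j'}-\mu_j|\le2\beta s_j$.

Change the arguments of $\mathsf v$ one at a time. By (\ref{eq:C1}), replacing $\bar w$ by $\bar w'$ moves the command by at most $(1-\theta)(1-\mu_j)\lambda\bar\rho\le\beta Rs$. Replacing $j$ by $j'$ moves it by at most $2R(1-\theta)|\mu_{j'}-\mu_j|\le4\beta Rs$. Replacing $q$ by $q'$ moves it by at most $4R|q'-q|\le4\beta Rs$. The last two replacements change $\mathsf s$ by at most $2\beta Rs$ and $\beta Rs$, respectively. Thus
\[
\|v'-v\|\le9\beta Rs,\qquad s'\ge(1-3\beta R)s .
\]
Since $\xi'-Sv=A_{\tt cl}(\xi-Sv)$, the choice of $\beta$ gives
\[
\|\xi'-Sv'\|_*\le\frac{(1-\alpha)s}4+9\gamma_S\beta Rs=\frac{(1-3\beta R)s}4\le\frac{s'}4 .
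\]
For the last assertion, (\ref{eq:S2}) follows from $\bar m(a,\bar w')\ge\bar m(a,\bar w)-\|G\|\bar\rho$.
\end{proof}

\section{Reference Governor}\label{sec:rg}

The governor is engaged at a time $n_0\ge0$. We call the start \emph{admissible} if (\ref{eq:con}) holds for $n<n_0$, if $(q_{n_0},j_{n_0},\xi_{n_0},\bar w_{n_0})\in O$, and if
\begin{equation}\label{eq:start}
\|\bar A^ne_0\|\le\rho,\qquad\|C_\chi A_\chi^n\chi_0\|\le s_{\min}/4\qquad\text{for all }n\ge n_0 .
\end{equation}

\begin{remark}\label{rem:start}
If $e_0=0$ and $x_0=S\pi(w_0)$, then $n_0=0$, $\theta=0$, $j=N$ is an admissible start.

Otherwise, one can hold a command $v_0$ until (\ref{eq:start}) holds for all $e_0\in E_0$ and $\|A_{\tt cl}^{n_0}(\hat x_0-Sv_0)\|_*\le s_{\min}/4$. The waiting time is logarithmic in $1/\min\{\rho,s_{\min}\}$. If holding is safe and $v_0\in V_\eta$, take $q=(1,v_0,v_0)$ and $j=N$. Alternatively, by (\ref{eq:test}) and (\ref{eq:est}), the choice $\theta=0$, $a=v_0$, $j=0$ is admissible whenever
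\[
\bar m(v_0,w_0)\ge\varepsilon+(n_0+1)\|G\|\bar\rho+\sup_n\big\{\|C_{\tt cl}A_{\tt cl}^n(\hat x_0-Sv_0)\|+\|C_\chi A_\chi^n\chi_0\|\big\}.
\]
This condition involves only the initial disturbance value.
\end{remark}

Given a reference $r_n\in V$ at a time $n>n_0$, the governor first selects an index and a target,
\begin{gather}
j_n=\min\{j:\ |j-j_{n-1}|\le1,\ (q_{n-1},j,\xi_n,\bar w_n)\in O\},\label{eq:rg1}\\
q_n^*=\begin{cases}(1,a_{n-1},r_n),&r_n\in V_\eta,\\(0,r_n,b_{n-1}),&r_n\notin V_\eta.\end{cases}\label{eq:rg2}
\end{gather}
It then solves the scalar problem
\begin{equation}\label{eq:rg3}
\kappa_n=\max\{\kappa\in[0,1]:\ (q_{n-1}+\kappa(q_n^*-q_{n-1}),j_n,\xi_n,\bar w_n)\in O\}
\end{equation}
and sets $q_n=q_{n-1}+\kappa_n(q_n^*-q_{n-1})$. The applied command is $v_n=\mathsf v(q_n,j_n,\bar w_n)$ for all $n\ge n_0$.

\begin{proposition}\label{prop:safe}
From an admissible start, the governor (\ref{eq:rg1})--(\ref{eq:rg3}) is well defined and enforces (\ref{eq:con}), for every admissible disturbance and every reference sequence in $V$.
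\end{proposition}

\begin{proof}
Suppose that the tuple at time $n-1$ lies in $O$. By (\ref{eq:est}) and Proposition~\ref{prop:inv}, the set in (\ref{eq:rg1}) is nonempty. The set in (\ref{eq:rg3}) is closed and contains $0$. By induction, the tuple lies in $O$ for all $n\ge n_0$. Proposition~\ref{prop:margin} gives $\bar m(v_n,w_n)\ge\mathsf s(q_n,j_n)/2$. By (\ref{eq:S1}) and (\ref{eq:start}), each of the two norms in (\ref{eq:test}) is at most $\mathsf s(q_n,j_n)/4$. Hence $z_n\in Y$.
\end{proof}

\begin{proposition}\label{prop:conv}
In the setting of Proposition~\ref{prop:safe}, let $n_0\le n_1<n_2$ and let $r_n=r$ for $n_1<n\le n_2$. Suppose that $r\in V_\eta$, or that $\bar m(r,\bar w_n)\ge\varepsilon$ for all these $n$. Then $v_n=r$ for $n_1+2T\le n\le n_2$.
\end{proposition}

\begin{proof}
The component that (\ref{eq:rg2}) copies from $q_{n-1}$ is not changed by the update. Thus $q_n^*$ is a fixed point $q^*\in Q$ throughout the interval.

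In (\ref{eq:rg3}), condition (\ref{eq:S2}) holds for every $\kappa\in[0,1]$. If $r\in V_\eta$, this is because $a$ does not move. Otherwise it holds at both ends of the segment, and $\bar m$ is concave. By Proposition~\ref{prop:inv}, condition (\ref{eq:S1}) holds whenever $\kappa|q^*-q_{n-1}|\le\beta s_{\min}$. Each step therefore reaches $q^*$ or reduces the distance to it by at least $\beta s_{\min}$. It follows that $q_n=q^*$ from time $n_1+T$ on.

If $r\in V_\eta$, then $\theta_n=1$ and $v_n=b_n=r$ from that time on. Otherwise $\theta_n=0$ and $a_n=r$, so (\ref{eq:S2}) holds for every index $j$. Proposition~\ref{prop:inv} then shows that (\ref{eq:rg1}) selects $j_n=\max\{j_{n-1}-1,0\}$. After at most $N\le T$ further steps, $j_n=0$ and $v_n=r$.
\end{proof}

To solve (\ref{eq:C2}) for $\varepsilon$, define
\[
\tau=\tau(\rho,\sigma)=\sqrt{\rho\ln(1+\rho/\sigma^2)}\ \le\ \rho/\sigma .
\]
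Put $t=\rho/\sigma^2$ and $y=\tau/\sigma=\sqrt{t\ln(1+t)}$. Then $y\le t$. Also $(1+y)^2\ge1+t$, because $y^2\ge t$ when $t\ge3$ and $2y\ge t$ when $t\le3$. These inequalities give $\rho\le\Phi(\tau)\le2\rho$. Since $\Phi(\varepsilon)/\varepsilon$ is increasing, for every $k\ge1$ we have
\begin{equation}\label{eq:Phi}
\varepsilon\ge k\tau\ \Rightarrow\ \Phi(\varepsilon)\ge k\rho,\qquad
\varepsilon\le\tau/k\ \Rightarrow\ \Phi(\varepsilon)\le2\rho/k .
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Consider the system of Sections~\ref{sec:system} and~\ref{sec:observer}. There is a constant $\gamma_*\ge1$, depending only on $A,B,C,M,K,\Gamma,L$ and $R$, with the following property. Let $0<2\sigma\le\sigma^*$ and $\varepsilon,\eta\in(0,R]$ satisfy
\begin{equation}\label{eq:main}
\sigma\ge\gamma_*\,\omega_W(\rho),\qquad\varepsilon\ge\gamma_*\,\tau(\rho,\sigma).
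\end{equation}
Then there is a fallback with margin $\sigma$ for which the governor (\ref{eq:rg1})--(\ref{eq:rg3}) gives the following guarantees, from every admissible start and under every admissible disturbance.
\begin{enumerate}
\item[(i)] The constraints (\ref{eq:con}) hold for every reference sequence in $V$.
\item[(ii)] Let $n_0\le n_1<n_2$ and let $r_n=r$ for $n_1<n\le n_2$. Suppose that $m(r,w_n)\ge2\varepsilon$ for all these $n$, or that $r\in V_\eta$. Then $v_n=r$ for $n_1+2T\le n\le n_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\omega=\omega_W(\rho)\ge\rho$, and choose $\delta\in(0,1]$ with $\psi(\delta)+\rho/\delta\le2\omega$. Proposition~\ref{prop:select} gives a $\lambda$-Lipschitz map $\pi$ with
\[
\bar m(\pi(w),w)\ge2\sigma-(4\|G\|+\gamma_D)\omega,\qquad\lambda\rho\le2^{n_v+2}\gamma_{\tt FS}R\,\omega .
\]
If $\gamma_*$ is large enough, $\pi$ is a $(\sigma,\lambda)$-fallback and (\ref{eq:C1}) holds. By (\ref{eq:Phi}), $\Phi(\varepsilon)\ge\gamma_*\rho$, which gives (\ref{eq:C2}) for large $\gamma_*$.

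Since $\sigma,\varepsilon\le R$, we have $\ln(1+\varepsilon/\sigma)\ge\varepsilon/(2R)$, and so $\gamma_*\rho\le\Phi(\varepsilon)\le2R\varepsilon$. For large $\gamma_*$, this yields $\gamma_D\rho+\|G\|\bar\rho\le\varepsilon$. By (\ref{eq:est}), $m(r,w_n)\ge2\varepsilon$ then implies $\bar m(r,\bar w_n)\ge\varepsilon$. All these requirements on $\gamma_*$ involve only the listed data. Propositions~\ref{prop:safe} and~\ref{prop:conv} give (i) and (ii).
\end{proof}

The first condition in (\ref{eq:main}) implies $\gamma_*\tau\le\gamma_*\rho/\sigma\le1\le R$. The choice $\varepsilon=\gamma_*\tau$ is therefore always available, and only the first condition restricts the problem data.

We next compare with \cite{source}, where $M=I$. That paper uses sets $\Omega_n$ containing every error that (\ref{eq:err}) can reach at time $n$ from $E_0$ with inputs in $\tilde W$. Its prediction error sets are
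\[
\mathcal E(n,k)=D_w\Omega_{n+k}\oplus\bigoplus_{i=0}^{k-1}C_{\tt cl}A_{\tt cl}^{k-1-i}B_w\Omega_{n+i}.
\]
Its hypotheses imply that holding the initial command $v_0$ is safe. They also imply that each of $v=v_0$ and $v=r$ satisfies, for some $n$ and some $\eta>0$,
\begin{equation}\label{eq:old}
\{Hv\}\oplus\eta\mathcal B\oplus GW\oplus\mathcal E(n,k)\subseteq Y\quad\text{for all }k\ge0 .
\end{equation}

\begin{proposition}\label{prop:contain}
If (\ref{eq:old}) holds for some $n$, then $v\in V_\eta$.
\end{proposition}

\begin{proof}
Fix a point $\sum_{i\ge0}C_\chi A_\chi^iB_\chi\tilde w^i$ of $\mathcal D$ and an error $e$ that is reachable at time $n$. Run (\ref{eq:chi}) from $(0,e)$ at time $n$ with the inputs $\tilde w^{k-1},\dots,\tilde w^0$. The error component stays in the sets $\Omega_{n+i}$, so
\[
C_\chi A_\chi^k(0,e)+\sum_{i<k}C_\chi A_\chi^iB_\chi\tilde w^i\in\mathcal E(n,k).
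\]
These points converge to the chosen point of $\mathcal D$ as $k\to\infty$. Since $Y$ is closed, $\{Hv\}\oplus\eta\mathcal B\oplus GW\oplus\mathcal D\subseteq Y$, which is the claim.
\end{proof}

Take $\eta$ no larger than the tightening parameters that \cite{source} uses for $v_0$ and $r$. By Remark~\ref{rem:start}, its initial conditions then lead to admissible starts, and Theorem~\ref{thm:main}(ii) covers its references. No nesting of the sets $\Omega_n$ is needed. If (\ref{eq:main}) fails, one can still keep $\theta=1$, omit (\ref{eq:S2}), and move $b$ toward $r_n$ within $V_\eta$. The proofs of safety and of convergence to $r\in V_\eta$ then use neither a fallback nor (\ref{eq:C1})--(\ref{eq:C2}).

\section{Lower Bounds on the Margins}\label{sec:lower}

Let $W\subset\mathbb R^d$ be any set allowed in Section~\ref{sec:system}, and let $\tilde W=\rho\mathcal B$. Both lower bounds use the delay line
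\begin{equation}\label{eq:delay}
x^+_{n+1}=u_n+(w_n,0),\qquad x^-_{n+1}=x^+_n,\qquad y_n=x_n=(x_n^+,x_n^-),
\end{equation}
where $u,x^+,x^-\in\mathbb R^{2d+1}$. A vector in this space is split as $\zeta=(\zeta^{\tt w},\zeta^{\tt p})\in\mathbb R^d\times\mathbb R^{d+1}$.

This plant has the form (\ref{eq:plant}), and we take $K=0$, $\Gamma=I$. The pair $(C_{\tt ext},A_{\tt ext})$ is observable, so a stable observer can be fixed. The equilibrium for $(v,w)$ is $x=(v,v)$, $u=v-(w,0)$. In both constructions below, $R$ is bounded in terms of $W$ alone. The constant $\gamma_*$ is therefore independent of $\rho$, $\sigma$ and $\varepsilon$.

\subsection{The margin needed for safety}

\begin{theorem}\label{thm:lowsafe}
Let $0<\rho\le\min\{1/2,\diam W\}$ and
\[
0<\sigma<\frac{\omega_W(\rho)}{6d(d+1)} .
\]
There are constraint sets $X,U$ for (\ref{eq:delay}) with $\sigma^*=\sigma$, and an admissible disturbance sequence, such that no initial state and no input sequence satisfy (\ref{eq:con}).
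\end{theorem}

\begin{proof}
Write $\omega=\omega_W(\rho)$, so that $\omega\le1$ by Proposition~\ref{prop:geom}. We will choose a compact convex set $Z\subseteq W\times[-1,1]^{d+1}$ that contains the origin and projects onto $W$. Given $Z$, define
\[
X=\{(\zeta,\zeta):\zeta\in Z\}\oplus\sigma\mathcal B,\qquad
U=\{u:\ \|u^{\tt w}\|\le\sigma,\ \|u^{\tt p}\|_\infty\le3\}.
\]
A command $v\in Z$ with $v^{\tt w}=w$ has margin at least $\sigma$, and $U$ contains no larger ball. Thus $\sigma^*=\sigma$.

Suppose that (\ref{eq:con}) holds, and choose $\zeta_n\in Z$ with $\|x_n-(\zeta_n,\zeta_n)\|\le\sigma$. The dynamics imply
\begin{equation}\label{eq:slow}
\|\zeta_{n+1}-\zeta_n\|\le2\sigma,\qquad\|\zeta_{n+1}^{\tt w}-w_n\|\le2\sigma .
\end{equation}
If $\omega<2\rho$, take $Z=W\times\{0\}$. Then (\ref{eq:slow}) gives $\|w_1-w_0\|\le6\sigma<\rho$, so a disturbance whose first step has length $\rho$ proves the claim.

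Now let $\omega\ge2\rho$, and set $\delta=2\rho/\omega\le1$. By the definition of $\omega$, we have $\psi(\delta)\ge\omega/2>2\sigma$. Hence there is $D\subseteq W$, of diameter at most $\delta$, such that the compact convex sets
\[
\{c\in W:\dist(w,W_c)\le2\sigma\},\qquad w\in D,
\]
have no common point. By Helly's theorem, the same holds for $d+1$ points $w^0,\dots,w^d\in D$, with repetitions allowed. Expressing distances through support functions gives
\[
2\sigma<\min_{c\in W}\ \max_{\sum_i\|\ell_i\|\le1}\ \sum_{i=0}^d\Big[\ell_i^\top\Big(w^i-\frac c2\Big)-\frac12h_W(\ell_i)\Big].
\]
The sum is affine in $c$ and concave in $(\ell_0,\dots,\ell_d)$. By the minimax theorem, a single choice of $\ell_0,\dots,\ell_d$ makes it exceed $2\sigma$ for all $c\in W$. Put
\[
g_i(w)=h_W(\ell_i)-\ell_i^\top w,\qquad\Delta=\min_{c\in W}\sum_ig_i(c).
\]
The functions $g_i$ are nonnegative on $W$, and the $i$th bracket equals $g_i(c)/2-g_i(w^i)$. Therefore $\Delta>0$ and
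\begin{equation}\label{eq:dual}
\sum_ig_i(w^i)+2\sigma<\Delta/2 .
\end{equation}

Consider the compact convex set
\[
Z_0=\Big\{(w,p):\ w\in W,\ \sum_{i=0}^dp_i=1,\ \ 0\le\Delta\,p_i\le g_i(w)\text{ for all }i\Big\}.
\]
It projects onto $W$, as the choice $p_i=g_i(w)/\sum_kg_k(w)$ shows. Pick $(0,p^\circ)\in Z_0$ and let $Z=Z_0-(0,p^\circ)$.

Set $k=\lceil\delta/\rho\rceil=\lceil2/\omega\rceil\le3/\omega$. Let the disturbance satisfy $w_{ik}=w^i$ for $i=0,\dots,d$, move linearly between these times, and stay constant afterwards. This sequence is admissible. Write $p_{n,i}$ for the $i$th entry of $\zeta_n^{\tt p}+p^\circ$. The second inequality in (\ref{eq:slow}), together with (\ref{eq:dual}), gives
\[
\sum_ip_{ik+1,i}\le\frac1\Delta\sum_i\big(g_i(w^i)+2\sigma\|\ell_i\|\big)<\frac12 .
\]
The first inequality in (\ref{eq:slow}) gives
\[
\sum_ip_{ik+1,i}\ge\sum_i(p_{1,i}-2\sigma ik)=1-\sigma k\,d(d+1)>\frac12 ,
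\]
which is a contradiction.
\end{proof}

The proof uses a single disturbance sequence. The bound therefore applies even to controllers with unlimited preview.

\subsection{The margin needed for tracking}

\begin{theorem}\label{thm:lowtrack}
Let $h=\max_{w\in W}\|w\|$, and let $\rho,\sigma,\varepsilon>0$ satisfy
\[
\varepsilon+\sigma\le\min\{1/64,h/4\},\qquad\varepsilon\le\tau(\rho,\sigma)/1200 .
\]
There are constraint sets $X,U$ for (\ref{eq:delay}) with $\sigma^*\ge\sigma$, a point $w^\circ\in W$ and a reference $r$ with $m(r,w^\circ)\ge\varepsilon$, for which the following holds. Suppose that a causal controller, which may measure $x_n$ and $w_n$, enforces (\ref{eq:con}) from some initial state for all admissible disturbances with $w_0=w^\circ$. Then, under the constant disturbance $w^\circ$, the state stays bounded away from the desired equilibrium $(r,r)$.
\end{theorem}

\begin{proof}
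Choose a unit vector $\ell$ with $h\ell\in W$. For $\zeta\in\mathbb R^{2d+1}$, let $t(\zeta)=\ell^\top\zeta^{\tt w}$ and let $\mu(\zeta)$ be the first entry of $\zeta^{\tt p}$. Put
\[
s(\nu)=\nu\varepsilon+(1-\nu)\sigma,\quad f(\nu)=\nu-2s(\nu),\quad\Theta=\varepsilon+4\sigma,\quad g=4\varepsilon+\sigma .
\]
The affine map $f$ is increasing, and $g\le h$. Define
\begin{align*}
X&=\{x:\ \mu(x^+)\ge f(\mu(x^-)),\ \ t(x^+)+\Theta\mu(x^+)\le h+2\sigma,\ \ \|x\|\le2h+4\},\\
U&=\{u:\ t(u)\ge-\sigma,\ \ \|u\|_\infty\le3\}.
\end{align*}
The two affine inequalities of $X$ have normals of length at most $2$, and that of $U$ has a unit normal. At the equilibrium for $v=(w,0)$, their slacks are at least $2\sigma$, $2\sigma$ and $\sigma$. At the equilibrium for
\[
w^\circ=(h-g)\ell,\qquad r=\big(w^\circ+(\varepsilon-\sigma)\ell,\ (1,0,\dots,0)\big),
\]
they equal $2\varepsilon$, $2\varepsilon$ and $\varepsilon$. In both cases the norm bounds have slack at least $1$. Hence $\sigma^*\ge\sigma$ and $m(r,w^\circ)\ge\varepsilon$.

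Let $\nu_n=\mu(x_n^+)$ along the response to the constant disturbance $w^\circ$. We show that $\sup_n\nu_n<1$, which proves the theorem. At any time $n$, the disturbance could instead continue as $w_{n+i}=w^\circ+\min\{i\rho,g\}\ell$. By causality, this does not change $x_n$. Along this continuation, the constraints imply for $k\ge1$ that
\[
\mu(x^+_{n+k})\ge f^k(\nu_n),\qquad t(x_{n+k}^+)\ge h-g-\sigma+\min\{(k-1)\rho,g\},
\]
where $f^k$ is the $k$th iterate. Insert these bounds into the second inequality of $X$. If $\sup_n\nu_n\ge1$, then monotonicity and continuity of $f^k$ give
\begin{equation}\label{eq:race}
\Theta f^k(1)+\min\{(k-1)\rho,g\}\le g+3\sigma=\Theta+3\varepsilon\qquad(k\ge1).
\end{equation}
We also have
\begin{equation}\label{eq:iter}
s(f^k(1))=\varepsilon(1+2\sigma-2\varepsilon)^k,\qquad
1-f^k(1)=2\sum_{i<k}s(f^i(1))\le2\varepsilon k\exp(2\sigma k).
\end{equation}

First take $k=\lfloor1/(16(\varepsilon+\sigma))\rfloor$, so that $k-1\ge1/(32(\varepsilon+\sigma))$. By (\ref{eq:iter}), $\Theta(1-f^k(1))\le\frac12\varepsilon\exp(1/8)<\varepsilon$. Since $g>4\varepsilon$, inequality (\ref{eq:race}) yields $(k-1)\rho<4\varepsilon$. Thus
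\[
\rho<128\,\varepsilon(\varepsilon+\sigma).
\]
If $\varepsilon\le\sigma$, it follows that $\rho\ln(1+\varepsilon/\sigma)\le\rho\varepsilon/\sigma<256\varepsilon^2$.

If $\varepsilon>\sigma$, then $\rho<256\varepsilon^2\le4\varepsilon$. Now take $k=\lceil g/\rho\rceil+1\le13\varepsilon/\rho$. Inequality (\ref{eq:race}) gives $\Theta f^k(1)\le3\sigma$. By (\ref{eq:iter}) and $1-2\varepsilon\ge\exp(-3\varepsilon)$,
\[
\varepsilon\exp(-3\varepsilon k)\le s(f^k(1))=\sigma+(\varepsilon-\sigma)f^k(1)\le4\sigma .
\]
Hence $\rho\ln(\varepsilon/(4\sigma))\le39\varepsilon^2$, and
\[
\rho\ln(1+\varepsilon/\sigma)\le\rho\ln\frac{\varepsilon}{4\sigma}+\rho\ln8<600\varepsilon^2 .
\]
In both cases $\Phi(\varepsilon)>\rho/600$. This contradicts (\ref{eq:Phi}) with $k=1200$.
\end{proof}

Since $\tau(\rho,2\sigma)\le\tau(\rho,\sigma)\le2\tau(\rho,2\sigma)$, the factors of two in Theorem~\ref{thm:main} affect only the constants. When $\sigma\ge2\gamma_*\omega_W(\rho)$, safe controllers for the problem in Theorem~\ref{thm:lowtrack} do exist, by Theorem~\ref{thm:main} and Remark~\ref{rem:start}. In that regime, the obstruction concerns tracking alone.

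\begin{remark}
The plant (\ref{eq:delay}) has more inputs than disturbance components. Examples with $M=I$ are obtained by replacing $W$ with $W\times[-1,1]^{d+1}$. Every subset of $[-1,1]$ of diameter at most one lies in a half-size copy of that interval, so the modulus is unchanged. Both constructions remain valid, since $U$ leaves room to cancel the added components.
\end{remark}

\section{Unmatched Disturbances}

The extension to
\[
x_{n+1}=Ax_n+Bu_n+B_1w_n
\]
in \cite{source} imposes a range condition so that the disturbance can be canceled in the constrained outputs. No such condition is needed here. Use (\ref{eq:law}) with any $M$, replace $BM$ by $B_1$ in $A_{\tt ext}$, and assume as before that $A_{\tt cl}$ and $\bar A$ are Schur. Let
\[
J=(I-A_{\tt cl})^{-1}(B_1-BM).
\]
The observer equations become
\begin{align*}
\hat x_{n+1}&=A_{\tt cl}\hat x_n+B_{\tt cl}v_n+(I-A_{\tt cl})J\hat w_n+L_xC_{\tt ext}e_n,\\
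\hat w_{n+1}&=\hat w_n+L_wC_{\tt ext}e_n .
\end{align*}
Therefore (\ref{eq:pred}) holds with $\hat x_n-J\hat w_n$ in place of $\hat x_n$, and with
\[
B_w=(L_x-JL_w)C_{\tt ext},\qquad G=C_{\tt cl}J-\begin{bmatrix}0\\M\end{bmatrix},\qquad
D_w=\begin{bmatrix}\begin{bmatrix}I\\0\end{bmatrix}&-G\end{bmatrix}.
\]
The proof of Theorem~\ref{thm:main} uses the plant only through (\ref{eq:err}) and (\ref{eq:pred}). The theorem thus holds with these substitutions, and $\gamma_*$ then also depends on $B_1$.

\section{Example}

Take the mass-spring-damper system of \cite[Section 8.1]{source}, with its controller and observer. The equilibrium has position $v$, zero velocity and input $u=1.44v-w$. Keep the position bound $1.2$, add a velocity bound of $2$ and the input bound $|u|\le1$, and let $W=[-w_{\max},w_{\max}]$. For equilibria in $Y$,
\[
m(v,w)=\min\{1.2-|v|,\ 1-|1.44v-w|\}.
\]

Condition (\ref{eq:old}) requires $w_{\max}<1$ and $|r|<(1-w_{\max})/1.44$, however slow the disturbance is. In contrast, $\sigma^*>0$ exactly when $w_{\max}<2.728$. For each such $w_{\max}$, Theorem~\ref{thm:main} applies once $\rho$ is small enough. By Remark~\ref{rem:nec}, no controller can handle $w_{\max}>2.728$.

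For instance, let $w_{\max}=2$. No constant command is admissible for both $w=2$ and $w=-2$. The map $\pi(w)=0.45w$ has $m(\pi(w),w)\ge0.296$ on $W$, while the reference $r=1$ has margin $0.2$ for $w\in[0.64,2]$. Take $\sigma=0.25$ and $\varepsilon=0.1$. For sufficiently small $\rho$, Propositions~\ref{prop:safe} and~\ref{prop:conv} apply. From an admissible start, the governor reaches $r=1$ whenever the disturbance stays in $[0.64,2]$ for $2T$ steps, and it remains safe when the disturbance leaves that interval.

\section{Conclusion}

For linear systems with compact convex constraints and a stable disturbance observer, an RG does not need a command that is safe for all disturbance values. From an admissible start, a static margin of order $\omega_W(\rho)$ is enough for safety. A margin of order $\sqrt{\rho\ln(1+\rho/\sigma^2)}$ under the actual disturbance is enough for finite-time convergence. For every compact convex disturbance set with the origin in its interior, and for small rates and margins, no causal controller improves either order in the worst case. In particular, the worst-case safety margin is linear in the disturbance rate precisely for polytopic disturbance sets.

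\end{document}
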